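\documentclass[pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sA}{\mathsf{A}}

\begin{document}

\title{A tradeoff between short-time control, quantum memory and sparsity in Hamiltonian learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much quantum memory is needed to learn a Hamiltonian when short evolution times are unavailable. The unknown Hamiltonian acts on $n$ qubits, has norm at most one, and has at most $m$ Pauli terms, which may be nonlocal. The learner may apply $e^{-iHt}$ only for $t\ge T\ge1$ and has $k\le n$ ancilla qubits. We prove that, at constant accuracy, the optimal worst-case number of queries is $\min\{m,2^T,2^{n-k}\}^{\Theta(1)}$, up to a factor $\poly(n,\log T)$. The lower bound holds for a single one-qubit coefficient, against adaptive learners with arbitrary control whose ancillas stay coherent throughout. For $T=n$ and no sparsity promise, it separates $n$ ancillas from $n/2$ exponentially. The proof constructs sparse Hamiltonians whose long-time evolution a learner with limited memory cannot tell from a fixed noise channel. We also give an ancilla-free algorithm that reaches accuracy $\varepsilon$ in Heisenberg-limited total evolution time $\poly(n,m,T)(2^{\cO(T)}+1/\varepsilon)$. It is computationally efficient for polynomial $m$ and $T=\cO(\log n)$. The term $2^{\cO(T)}$ can be removed by using either $n$ ancillas or unrestricted classical computation.
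\end{abstract}

\maketitle

\section{Introduction}

Hamiltonian learning is the task of finding the interactions of a quantum system by watching it evolve. In the usual formulation, the Hamiltonian is a sum $H=\sum_x\alpha_xP_x$ of at most $m$ unknown Pauli terms on $n$ qubits. The learner applies $e^{-iHt}$ for durations of its choice, interleaved with operations of its own, and pays for the total evolution time. Accuracy $\varepsilon$ costs time $\Omega(1/\varepsilon)$, the Heisenberg limit, and several algorithms attain this scaling~\cite{HTFS,BLMT,Hu}. They use evolutions that are short on the time scale of the interactions, which hardware of finite bandwidth may be unable to provide.

Shin, Lee and Oh~\cite{SLO} therefore introduced a model in which no query is shorter than a prescribed time $T$. For $\|H\|_\infty\le1$ they obtained total time $\widetilde\cO(4^mT^3/\varepsilon)$ at arbitrary $T$, and a cost quasi-polynomial in $m$ at a suitable constant $T$. Their algorithm entangles the system with $n$ ancilla qubits. They asked for the true dependence on $m$ and $T$, and for an algorithm that needs no ancillas.

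When short times are allowed, ancillas are only a convenience. Without them, one can estimate all coefficients of any Hamiltonian of norm at most one in total time $\widetilde\cO(1/\varepsilon^2)$~\cite{ZG}, and reach the Heisenberg limit for sparse Hamiltonians~\cite{Hu}. The exponential advantages of quantum memory known for general states and channels~\cite{ACQ,CCHL} thus have no counterpart in that setting. We ask whether this persists in the model of Ref.~\cite{SLO}:
\begin{center}
\textit{Does quantum memory become necessary once short-time evolution is forbidden?}
\end{center}

\noindent\textbf{Our contribution and technical overview.}
We answer this question for all $m$, $T\ge1$ and numbers $k\le n$ of ancillas, up to a polynomial. For norm at most one and constant accuracy, the optimal worst-case number of queries is polynomially related to
\begin{equation}\label{eq:mu}
\mu=\min\{m,\;2^T,\;2^{n-k}\},
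\end{equation}
apart from a factor $\poly(n,\log T)$.

Each entry of $\mu$ corresponds to a method. One can fit all $m$ terms at once. One can extrapolate from times $t\ge T$ back to a short time $\tau$, at a price $2^{\cO(T)}$. Or one can evolve two registers for times $T+\tau$ and $T$ and compare them by a swap test. The common factor $e^{-iHT}\otimes e^{-iHT}$ commutes with the swap, so the outcome depends only on $e^{-iH\tau}$. This last method needs $n$ qubits of memory, and each missing qubit costs a constant factor.

Our main result is that no learner beats the best of these methods by more than a polynomial. We construct a small sparse perturbation $E$ that hides a one-qubit field. To a learner with too few queries, evolution under $hZ_1+E$ looks like one fixed noise channel, whatever the value of $h$. The learner has full control of all $n$ qubits and may keep its ancillas coherent indefinitely. The proof has three parts. First, because time runs only forward, a long query confines the system to a few eigenvectors, which its random energies record. Second, an integration by parts turns this confinement into decoherence, unless the memory is nearly as large as the system. Third, two-level hashing makes the construction exactly sparse.

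The algorithms extend to high precision. An ancilla-free refinement step turns any sufficiently good estimate into a Heisenberg-limited one. Hence polynomially sparse Hamiltonians can be learned efficiently at the Heisenberg limit, without ancillas, for every $T=\cO(\log n)$.

\section{Problem setup and main results}

\noindent\textbf{Hamiltonian model.}
Let $d=2^n$. The Pauli operators $P_x$ are indexed by $x\in\F_2^{2n}$, with $P_0=I$ and $P_xP_y=(-1)^{\langle x,y\rangle}P_yP_x$. An operator is $m$-sparse if it has at most $m$ nonzero Pauli coefficients. No locality is assumed, and $m=4^n$ imposes no restriction.

\medskip\noindent\textbf{Access model.}
The learner holds the $n$-qubit system $\sS$, a $k$-qubit memory $\sA$ with $0\le k\le n$, and an unlimited classical record. A query applies $U(t)=e^{-iHt}$ to $\sS$ for some $t\ge T$, where $T\ge1$. Inverse and controlled evolutions are not provided. Before, between and after queries, the learner applies arbitrary quantum instruments to $\sS\sA$ and records their outcomes, of which there are finitely many. Instruments and durations may depend on the record. The lower bound thus restricts only the number of qubits kept \emph{during} a query. Our algorithms use $n+k$ qubits at all times.

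\medskip\noindent\textbf{Complexity measures.}
We count the number of queries $N$ and the total evolution time $t_{\rm tot}\ge NT$, both in the worst case over records.

\medskip\noindent\textbf{Definitions.}
We write $\|\cdot\|_\infty$, $\|\cdot\|_1$ and $\|\cdot\|_{\ell_\infty}$ for the operator norm, the trace norm and the largest Pauli coefficient in absolute value. The normalized Frobenius norm $\|A\|_F=(\Tr A^\dagger A/d)^{1/2}$ is the $\ell_2$ norm of the Pauli coefficients. We put $K=2^k$.

\begin{problem}[Long-time learning with $k$ memory qubits]\label{prob}
Given the above access to a traceless $m$-sparse Hamiltonian $H$ with $\|H\|_\infty\le1$, output $\widetilde H$ such that $\|H-\widetilde H\|_{\ell_\infty}<\varepsilon$ with probability at least $2/3$.
\end{problem}

\noindent\textbf{Main results.}
The first theorem determines the cost at constant accuracy.

\begin{theorem}[Time--memory--sparsity tradeoff]\label{thm:main}
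Fix $\varepsilon\in(0,1/5]$ and let $\mu$ be as in Eq.~\eqref{eq:mu}. There are constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Every learner for Problem~\ref{prob} has $N\ge c\,\mu^{1/60}$, and hence $t_{\rm tot}\ge cT\mu^{1/60}$. This holds even if it must output only the coefficient of $Z_1$.
\item[(b)] Some learner for Problem~\ref{prob} makes at most $\mu^C\poly(n,\log T)$ queries, each of duration $\cO(T)$.
\end{enumerate}
\end{theorem}

Without a sparsity promise, polynomially many queries therefore suffice exactly when $T=\cO(\log n)$ or $k=n-\cO(\log n)$. For $T=n$ and $m=4^n$, a given coefficient can be estimated with $\cO(1)$ queries when $k=n$ (Proposition~\ref{prop:coarse}), whereas $k=n/2$ requires $2^{\Omega(n)}$ queries. For polynomial $m$ the lower bound is only polynomial, as part (b) shows it must be.

Part (a) follows from a stronger statement. Let $\cD$ be the channel on $\sS$ that dephases the first qubit in the $Z$ basis and replaces the other qubits by the maximally mixed state.

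\begin{theorem}[Long-time evolution is indistinguishable from noise]\label{thm:noise}
There is an absolute constant $C$ with the following property. For all $n\ge2$, $m\ge1$, $T\ge1$ and $\kappa>0$, there is a random $m$-sparse Hermitian operator $E$ with $\|E\|_\infty\le\kappa$ such that, for every $h\in\mathbb R$ and every $N$-query learner with $k$ memory qubits, the following two output distributions are close. In the first, $E$ is drawn once and all queries use $hZ_1+E$. In the second, every query is replaced by $\cD$. Their total variation distance is at most
\begin{equation}\label{eq:noise}
C\left(N^{11/4}\,2^{-(n-k)/4}+N e^{-\kappa T/6}+N^2m^{-1/30}\right).
\end{equation}
\end{theorem}

The last theorem gives the dependence on the precision.

\begin{theorem}[Heisenberg-limited learning with limited memory]\label{thm:HL}
For every $\varepsilon\in(0,1)$, Problem~\ref{prob} can be solved with
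\begin{equation}
t_{\rm tot}\le\poly(n,m,T)\left(2^{\cO(\min\{T,\,n-k\})}+\frac1\varepsilon\right),
\end{equation}
using $2^{\cO(\min\{T,n-k\})}\poly(n,m,T,1/\varepsilon)$ gates and classical operations. If classical computation is unrestricted, then $t_{\rm tot}\le\poly(n,m,T)/\varepsilon$ is achievable with $k=0$.
\end{theorem}

The case $k=0$ provides the ancilla-free algorithm requested in Ref.~\cite{SLO}. The case $k=n$ provides an efficient algorithm with the total time $\poly(m,T)/\varepsilon$ asked for there, up to a polynomial factor in $n$.

\section{Proof overview}

The lower bound passes through a chain of oracles, each hard to tell from the next:
\[
\cD\;\longleftrightarrow\;\text{dense, unbounded }H\;\longleftrightarrow\;\text{dense, bounded }H\;\longleftrightarrow\;\text{sparse, bounded }H .
\]
The three steps give the three terms of Eq.~\eqref{eq:noise}. Only the first uses the memory restriction. Section~\ref{sec:lower} carries out this argument.

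The algorithms have two stages. The first finds a coarse estimate by extrapolation, by swap tests, or by a search over sparse Hamiltonians. All of the cost associated with $\mu$ is paid here. The second stage repeatedly halves the error without ancillas. Section~\ref{sec:extract} develops a coefficient-extraction routine that serves both stages, and Section~\ref{sec:full} assembles the protocol.

\section{Long-time dynamics as seen with limited memory}\label{sec:lower}

\noindent\textbf{The hard Hamiltonians.}
For $z\in\{0,1\}^n$ and $P\in\{X,Y,Z\}$, let $\ket z_P$ be the product state whose first qubit is $\ket{z_1}$ and whose other qubits are the eigenstates of $P$ labelled by $z_2,\dots,z_n$. Given real data $\vartheta_z=(\theta_z,\varphi_z,\xi_z)$, define
\begin{equation}
F_Z=\sum_ze^{i\theta_z}\ket z_Z\!\bra z,\qquad
F_X=\sum_ze^{i\varphi_z}\ket z_X\!\bra z,\qquad
\Xi=\sum_z\xi_z\ket z_Y\!\bra z,
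\end{equation}
and $E=F_ZF_X\Xi F_X^\dagger F_Z^\dagger$. All of these operators commute with $Z_1$, so
\begin{equation}\label{eq:H}
H=hZ_1+E=F_ZF_X\,(hZ_1+\Xi)\,F_X^\dagger F_Z^\dagger .
\end{equation}
Call a real random variable $\xi$ \emph{$T$-limited} if $\E e^{it\xi}=0$ for all $|t|\ge T$.

We may assume that the learner makes exactly $N$ queries. Let $\sigma_j$ and $\rho_j$ be the joint state of $\sS$, $\sA$ and the record just before and just after query $j$.

\medskip\noindent\textbf{Random phases dephase the output.}
A random diagonal unitary that is used once dephases its input. Here the same unitary and its inverse occur in every query, and a learner with a large memory can exploit this. The next lemma shows that a learner with a small memory cannot.

\begin{lemma}[Dephasing]\label{lem:dephase}
Let $\{\ket z\}$ and $\{\ket{e_a}\}$ be orthonormal bases of $\sS$, let $\cZ$ be dephasing in the first basis, and put $\lambda=\max_a\sum_z|\braket{z|e_a}|^4$. Let
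\[
H=F\Big(\sum_a(h_a+\xi_a)\ket{e_a}\!\bra{e_a}\Big)F^\dagger,\qquad F=\sum_ze^{i\theta_z}\ket z\!\bra z,
\]
where the $h_a$ are fixed reals, the $\theta_z$ are uniform on $[0,2\pi)$, the $\xi_a$ are $T$-limited, and all these variables are independent. For every learner with $k$ memory qubits,
\[
\big\|\E(\rho_j-\cZ\rho_j)\big\|_1\le2(2j-1)\,j^{3/4}(\lambda K)^{1/4}.
\]
\end{lemma}

\begin{proof}[Proof sketch (see Appendix~\ref{app:dephase})]
The average state does not change when a phase $\theta_z$ is shifted. Differentiating gives an identity that expresses $\E(\rho_j-\cZ\rho_j)$ through $2j-1$ terms. Each of them measures how well the label $z$ survives from an earlier moment to the end of query $j$. After averaging over $\xi$, the system lies in the span of at most $j$ eigenvectors, so $\sS\sA$ lies in a space of dimension $jK$. Such a space can carry only about $jK$ labels, and the eigenvectors have little weight on so few labels.
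\end{proof}

Applying the lemma in two conjugate bases gives complete depolarization.

\begin{proposition}\label{prop:dense}
Let $H$ be as in Eq.~\eqref{eq:H}, with uniform phases $\theta_z,\varphi_z$ and $T$-limited energies $\xi_z$, all independent. Replacing every query by $\cD$ changes the learner's output distribution by at most $3N^{11/4}2^{-(n-k)/4}$ in total variation.
\end{proposition}

\begin{proof}
Let $\cZ$ and $\cX$ be dephasing in the bases $\ket z_Z$ and $\ket z_X$, so that $\cZ\cX=\cD$. Put $D=d/2$ and $b_j=2(2j-1)j^{3/4}(K/d)^{1/4}$.

First condition on $F_X$, and apply Lemma~\ref{lem:dephase} with $F=F_Z$ and $\ket{e_a}=F_X\ket a_Y$. Products of $X$ operators on qubits $2,\dots,n$ commute with $F_X$ and permute the $Y$ and $Z$ bases up to phases. Hence $\sum_z|\braket{z|e_a}|^4$ depends only on $a_1$. For $z_1=a_1$, the amplitude $\braket{z|e_a}$ is $D^{-1}$ times a sum of $D$ independent uniform phases, so its fourth absolute moment is at most $2/D^2$. The other amplitudes vanish. Summing over $z$ and the two values of $a_1$ gives $\E\lambda\le4/D=8/d$. By Jensen's inequality,
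\[
\|\E\rho_j-\cZ\,\E\rho_j\|_1\le8^{1/4}b_j .
\]

Next condition on $F_Z$ and absorb it into the learner's instruments. The resulting learner queries $F_X(hZ_1+\Xi)F_X^\dagger$, and its state after query $j$ is $\rho_j'=F_Z^\dagger\rho_jF_Z$. Apply Lemma~\ref{lem:dephase} with $F=F_X$ and $\ket{e_a}=\ket a_Y$, for which $\lambda=2/d$. This gives
\[
\|\E\rho'_j-\cX\,\E\rho'_j\|_1\le2^{1/4}b_j .
\]

Now $\cZ\rho_j=\cZ\rho_j'$. Moreover $\cD\rho'_j=\cD\sigma_j$, because for each record these states differ by a unitary on $\sS$ that commutes with $Z_1$. Therefore $\|\E\rho_j-\cD\,\E\sigma_j\|_1\le3b_j$. The learner's operations do not depend on $H$ and do not increase trace distance, so these errors add. Finally, $\frac12\sum_{j\le N}3b_j\le3N^{11/4}(K/d)^{1/4}$.
\end{proof}

\noindent\textbf{Bounding the norm.}
A $T$-limited variable cannot be bounded, but its tails can be exponentially small in $T$. This is the source of the entry $2^T$ in $\mu$.

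\begin{lemma}[Truncation; see Appendix~\ref{app:trunc}]\label{lem:trunc}
If $\kappa T\ge2e$, there is a $T$-limited law $\nu$ with the following property. Drawing the $\xi_z$ in Proposition~\ref{prop:dense} from $\nu$ conditioned on $[-\kappa,\kappa]$, instead of from $\nu$, changes the output distribution of an $N$-query learner by at most $12Ne^{-\kappa T/6}$.
\end{lemma}

\noindent\textbf{Making the Hamiltonian sparse.}
We replace the $2^n$ independent data points by entries of a small table. Choose independent uniform $A\in\F_2^{s\times n}$ and $M_a\in\F_2^{s\times(n+1)}$ for $a\in\F_2^s$. With $\bar z=(z,1)$, set
\begin{equation}\label{eq:hash}
\pi(z)=M_{Az}\,\bar z\in\F_2^s .
\end{equation}
A single linear hash would not work, because Fourier sampling would reveal its kernel. The second level hides that kernel.

\begin{lemma}[Sparsification; see Appendix~\ref{app:sparse}]\label{lem:sparse}
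Let $\mathcal P$ be a compactly supported law on $\mathbb R^3$, and let $g$ be a table of $2^s$ independent samples from $\mathcal P$. With $\vartheta_z=g(\pi(z))$, the operator $E$ is $2^{15s}$-sparse. Using these data in place of independent samples from $\mathcal P$ changes the output distribution of an $N$-query learner by $\cO(N^22^{-s/2})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
If $\kappa T<2e$ or $m<2^{15}$, take $E=0$; the bound is trivial for large enough $C$. Otherwise let $s=\lfloor(\log_2m)/15\rfloor$. Let $\mathcal P$ consist of two uniform phases and an independent energy drawn from $\nu$ conditioned on $[-\kappa,\kappa]$. The operator $E$ of Lemma~\ref{lem:sparse} is $m$-sparse and has norm at most $\kappa$. Add the errors in Proposition~\ref{prop:dense} and Lemmas~\ref{lem:trunc} and~\ref{lem:sparse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
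At least one query is needed to distinguish $\pm Z_1/2$, so we may assume that $\mu$ is large. Apply Theorem~\ref{thm:noise} with sparsity $m-1$ and $\kappa=1/4$, and put
\[
H_\pm=\pm Z_1/2+E-(\Tr E/d)I .
\]
These Hamiltonians are traceless and $m$-sparse, and have norm at most one. The identity term contributes only a global phase. The coefficient of $Z_1$ is within $1/4$ of $\pm1/2$, so a successful learner finds the sign with probability at least $2/3$. Both signs are compared with the same channel $\cD$, so the bound~\eqref{eq:noise} must be at least $1/6$. Thus $N=\Omega(\min\{2^{(n-k)/11},e^{T/24},m^{1/60}\})=\Omega(\mu^{1/60})$.
\end{proof}

\section{Coefficient extraction from long-time queries}\label{sec:extract}

For a unitary $W=\sum_xw_xP_x$ and $x\ne0$, define $\gamma_x(W)=-\operatorname{Im}(\overline{w_0}w_x)$. This quantity ignores the global phase of $W$, and it recovers the generator of $W$ to first order. Indeed, $\gamma_x=-\operatorname{Im}w_x-\operatorname{Im}((\overline{w_0}-1)w_x)$, so every Hermitian $A=\sum_xa_xP_x$ satisfies
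\begin{equation}\label{eq:lin}
\Big(\sum_{x\ne0}|\gamma_x(W)-a_x|^2\Big)^{1/2}\le\|W-I+iA\|_F+\tfrac12\|W-I\|_F^2 .
\end{equation}

We obtain $\gamma(W)$ from the Fourier transform of the distribution $|w_x|^2$. A \emph{test for $W$ with range $\Gamma$ and bias $\beta$} takes a label $y\in\F_2^{2n}$ and returns a number in $[-\Gamma,\Gamma]$ whose mean is within $\beta$ of
\begin{equation}
f_W(y)=\sum_x\varsigma(x)\,|w_x|^2(-1)^{\langle x,y\rangle}.
\end{equation}
Here $\varsigma(x)=\pm1$ is a known, efficiently computable sign. Let $G_0=I$ and $G_x=(I+iP_x)/\sqrt2$ for $x\neq0$.

\begin{lemma}[Extraction; see Appendix~\ref{app:extract}]\label{lem:extract}
Let $\theta,\delta\in(0,1/2)$. Suppose that every $WG_x$ has a test with range $\Gamma$ and bias $\theta^4/100$. With probability $1-\delta$, one can find an $\cO(\theta^{-4})$-sparse vector within $\theta$ of $\gamma(W)$ in every entry, using $\poly(n,\Gamma,1/\theta)\log(1/\delta)$ calls and classical operations. One specified entry requires only $\cO(\Gamma^2\theta^{-2}\log(1/\delta))$ calls.
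\end{lemma}

If $W$ can be applied, there is an ancilla-free \emph{direct test} with $\varsigma=1$, range one and no bias. Prepare a uniformly random member of a product eigenbasis of $P_y$, apply $W$, measure $P_y$, and multiply the outcome by the initial eigenvalue. The mean is $\Tr(P_yWP_yW^\dagger)/d=f_W(y)$. The learner cannot apply a short evolution, but it can still test one.

\begin{lemma}[Testing a short evolution; see Appendix~\ref{app:tests}]\label{lem:tests}
Let $\|H\|_\infty\le1$ and $\tau,\beta\in(0,1)$. Every $e^{-iH\tau}G_x$ has the following efficiently implementable tests.
\begin{enumerate}
\item[(i)] An ancilla-free test with range $2^{\cO(T)}/\beta$ and bias $\beta$, using one query of duration between $T$ and $\cO(T+\log(1/\beta))$.
\item[(ii)] A test with $k$ ancillas, range $8^{n-k}$ and no bias, using two queries of durations $T+\tau$ and $T$.
\end{enumerate}
\end{lemma}

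\begin{proposition}\label{prop:coarse}
For any traceless $H$ with $\|H\|_\infty\le1$, sparse or not, one can achieve $\|H-\widetilde H\|_{\ell_\infty}<\varepsilon$ with probability $9/10$ using $2^{\cO(\min\{T,n-k\})}\poly(n,1/\varepsilon)$ queries, gates and classical operations. Each query has duration $\cO(T+\log(1/\varepsilon))$. For one specified coefficient, the query count has no factor $\poly(n)$.
\end{proposition}

\begin{proof}
Equation~\eqref{eq:lin} gives $|\gamma_x(e^{-iH\tau})-\tau\alpha_x|\le\tau^2$. Take $\tau=\varepsilon/4$ and $\theta=\tau^2$. Apply Lemma~\ref{lem:extract} with the cheaper test from Lemma~\ref{lem:tests}, and divide by $\tau$. The error is at most $\varepsilon/2$.
\end{proof}

\section{Full learning protocol and complexity}\label{sec:full}

\noindent\textbf{A coarse estimate from sparsity.}
The third way to obtain a coarse estimate is to compare $U(T)$ and $U(T+1/16)$ with every Hamiltonian in a net.

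\begin{proposition}[See Appendix~\ref{app:net}]\label{prop:net}
In the setting of Problem~\ref{prob}, an ancilla-free learner with unrestricted classical computation finds a traceless $m$-sparse $\widetilde H$ with $\|H-\widetilde H\|_F<\varepsilon$, with probability $9/10$. It makes $\cO(m\,\varepsilon^{-4}(n+\log(mT/\varepsilon)))$ queries of duration at most $2T$.
\end{proposition}

Propositions~\ref{prop:coarse} and~\ref{prop:net} together prove Theorem~\ref{thm:main}(b).

\medskip\noindent\textbf{Ancilla-free refinement.}
Given an estimate $H_0$, consider the two echo unitaries
\begin{equation}\label{eq:echo}
R_u=e^{iH_0T}e^{-iH(T+u)}e^{iH_0u},\qquad u\in\{0,1/16\}.
\end{equation}
Each costs one query. Their generators are scrambled versions of $H-H_0$ and need not be sparse. However, the \emph{difference} of the generators is close to $(H-H_0)/16$. We therefore never learn or invert the echoes, and extract only the large entries of $\gamma$ for their powers. Put $\eta_*=2^{-11}T^{-2}(2m)^{-1/2}$.

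\begin{lemma}[Refinement; see Appendix~\ref{app:refine}]\label{lem:refine}
In the setting of Problem~\ref{prob}, let $H_0$ be known, traceless and $m$-sparse, with $\|H-H_0\|_F\le\eta\le\eta_*$. An ancilla-free learner finds a traceless $m$-sparse $H_1$ with $\|H-H_1\|_F\le\eta/2$, with probability $1-\delta$. It uses total time $\poly(n,m,T)\log(1/\delta)/\eta$ and $\poly(n,m,T,1/\eta)\log(1/\delta)$ gates and classical operations.
\end{lemma}

We use one elementary fact about truncation. Let $v$ be a real coefficient vector, let $H'$ keep its $m$ largest entries, and let $J$ be the union of the supports of $H$ and $H'$. Then $|J|\le2m$, and $H'$ is a best $m$-sparse approximation to the restriction $v_J$. Hence
\begin{equation}\label{eq:top}
\|H'-H\|_F\le2\|(v-H)_J\|_2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:HL}]
Run Proposition~\ref{prop:coarse} with accuracy $\eta_*/(2\sqrt{2m})$ and keep the $m$ largest coefficients. By Eq.~\eqref{eq:top}, the Frobenius error is at most $\eta_*$. This costs $2^{\cO(\min\{T,n-k\})}\poly(n,m,T)$. With unrestricted classical computation, use Proposition~\ref{prop:net} instead, at total time $\poly(n,m,T)$.

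Let $r\ge0$ be the least integer with $2^{-r}\eta_*<\varepsilon$. For $j=0,\dots,r-1$, apply Lemma~\ref{lem:refine} with $\eta=2^{-j}\eta_*$ and $\delta=2^{j-r}/10$. The overall failure probability is at most $1/5$. The refinement takes total time $\poly(n,m,T)\sum_{j<r}2^j(r-j)\le\poly(n,m,T)/\varepsilon$. A run that would exceed these resource bounds has already failed and is aborted.
\end{proof}

\section{Discussion}

For general Hamiltonians of bounded norm, short-time control and quantum memory substitute for each other. Either one makes learning efficient, and in the worst case nothing else available in the model does. Sparsity limits the damage, but the query cost still grows as a power of $m$ until it reaches the other two bounds. Theorem~\ref{thm:noise} also has a physical reading. There are closed systems whose long-time evolution looks like memoryless noise to an observer who controls every qubit but cannot store a second copy.

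Three questions remain open. First, we have not optimized the exponents in Theorem~\ref{thm:main}, and they are far apart. Second, for polynomial $m$ with both $T$ and $n-k$ much larger than $\log n$, our algorithm with polynomially many queries is computationally inefficient. We do not know whether that is necessary. Third, our hard instances are nonlocal, and we prove no lower bound for local Hamiltonians.

\appendix

\section{Related work}

\noindent\textbf{Learning with restricted timing.}
The closest work is Ref.~\cite{SLO}, which defines the model and gives upper bounds using ancillas. The echo $R_0$ and the comparison of times $T$ and $T+u$ come from that paper. Iterative cancellation of the current estimate appears earlier in Refs.~\cite{DOS,BLMT}. Shin and Tong~\cite{ST} reach the Heisenberg limit for sparse Hamiltonians of constant locality on a time grid of spacing $\widetilde\Theta(1/\|H\|_\infty)$, including an ancilla-free version. Zhou and Gong~\cite{ZG} learn general Hamiltonians without ancillas at the standard quantum limit, and note that coarse grids cause aliasing. Both algorithms use durations of order $1/\|H\|_\infty$ or less. Our lower bound allows every real duration $t\ge T$, so it is not due to aliasing. Cedillo Vayson de Pradenne, Cotler and Huang~\cite{CCH} recover typical Hamiltonians from certain local ensembles, up to scale, from one long time. That average-case result is consistent with our worst-case bound.

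\medskip\noindent\textbf{Lower bounds with limited memory.}
Distinguishing a Haar-random unitary from the depolarizing channel is exponentially hard for learners that measure everything after each query~\cite{ACQ,CCHL}. Caro~\cite{Caro} proved a memory separation for learning Pauli transfer matrices of general channels. Arunachalam and Schatzki~\cite{AS} proved a $2^{\Omega(n-k)}$ bound for testing the purity of states with a memory that stays coherent. In our setting, the learner may also feed one output into the next query, the oracles form a one-parameter semigroup, and the generator must be sparse.

\medskip\noindent\textbf{Borrowed techniques.}
Alternating random phases in conjugate bases is a familiar way to imitate random unitaries~\cite{NHKW,JLS}. Hamiltonians with independent random eigenvalues are studied in Ref.~\cite{Gu}. Our recording arguments follow the compressed-oracle method~\cite{Zha19}, and Tang and Wright~\cite{TW} exploit the fact that forward queries cannot erase such a record. The integration by parts is a Schwinger--Dyson identity, as in random matrix theory. Two-level hashing goes back to Ref.~\cite{FKS}. The algorithms use the Kushilevitz--Mansour search~\cite{KM}, whose Goldreich--Levin variant enters Hamiltonian learning in Ref.~\cite{BLMT}. They also use polynomial estimation in time~\cite{SF}, wire cutting~\cite{PHOW}, and classical shadows over a net~\cite{HKP,Zhao}.

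\section{Proofs for the lower bound}

Splitting outcomes only gives the learner more information. We therefore assume that each outcome of each instrument has a single Kraus operator, and that the initial state is pure.

\subsection{Proof of Lemma~\ref{lem:dephase}}\label{app:dephase}

Fix an eigenbasis $\{\ket{e_a}\}$, and let the eigenvalues be $h_a+\xi_a$ with independent $T$-limited $\xi_a$. A \emph{$j$-query vector} has the form
\[
\Psi=U(t_j)L_{j-1}U(t_{j-1})\cdots L_1U(t_1)v,
\]
where the vector $v$, the linear maps $L_i$ on $\sS\sA$ and the times $t_i\ge T$ do not depend on $\xi$. Expand every $U(t_i)$ in the eigenbasis, which gives a sum over sequences $(a_1,\dots,a_j)$. Let $\Psi^B$ collect the terms for which $\{a_1,\dots,a_j\}=B$. Let $Q_B$ be the projector onto $\operatorname{span}\{\ket{e_a}:a\in B\}\otimes\sA$.

\begin{lemma}[Visited sets]\label{lem:visited}
We have $\Psi=\sum_{|B|\le j}\Psi^B$ and $Q_B\Psi^B=\Psi^B$. If $\Psi,\Psi'$ are $j$-query vectors, $O$ does not depend on $\xi$, and $B\ne B'$, then $\E\braket{\Psi^B|O|\Psi'^{B'}}=0$. In particular, $\E\|\Psi\|^2=\sum_B\E\|\Psi^B\|^2$.
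\end{lemma}

\begin{proof}
The first two claims hold because the last operation is a query and $a_j\in B$. Some index $a$ lies in exactly one of $B$ and $B'$. Every term of the inner product depends on $\xi_a$ only through a factor $e^{\pm it\xi_a}$, where $t$ is a nonempty sum of durations. Since $t\ge T$, this factor has mean zero, and it is independent of the other factors.
\end{proof}

We now prove Lemma~\ref{lem:dephase}. Write $\Pi_z=\ket z\!\bra z\otimes I_\sA$. Let $\Phi_i^-$ and $\Phi_i^+$ be the channels that run the experiment from just before, and from just after, query $i$ to just after query $j$. Thus $\Phi_j^+$ is the identity.

\medskip\noindent\emph{Step 1: integration by parts.}
Replacing $\theta_z$ by $\theta_z-s$ replaces each $U(t)$ by $e^{-is\Pi_z}U(t)e^{is\Pi_z}$ and leaves $\E\rho_j$ unchanged. Differentiating at $s=0$ gives
\[
\sum_{i=1}^j\E\Big(\Phi_i^+([\Pi_z,\rho_i])-\Phi_i^-([\Pi_z,\sigma_i])\Big)=0 .
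\]
Apply $[\Pi_z,\cdot\,]$ and sum over $z$. Since $\sum_z[\Pi_z,[\Pi_z,\rho]]=2(\rho-\cZ\rho)$, the term containing $\Phi_j^+$ equals $2\E(\rho_j-\cZ\rho_j)$. Up to sign, each of the other $2j-1$ terms has the form
\[
R=\E\sum_z\big[\Pi_z,\Phi([\Pi_z,\rho])\big],
\]
where $\rho$ is the state at some moment before query $j$, and $\Phi$ runs from that moment to the end of query $j$. It suffices to show that $\|R\|_1\le4j^{3/4}(\lambda K)^{1/4}$.

\medskip\noindent\emph{Step 2: fixing the record.}
The operator $R$ is Hermitian and block diagonal in the record $\omega$ held at the end of query $j$. Hence $\|R\|_1=\Tr(OR)$ for some $O=\bigoplus_\omega O_\omega$, with Hermitian contractions $O_\omega$ that do not depend on $H$.

For each $\omega$, let $\psi_\omega$ be the unnormalized state vector at the earlier moment. Let $M_\omega$ be the product of the subsequent Kraus operators and queries. Put
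\[
u_\omega=M_\omega\psi_\omega,\qquad w_{\omega,z}=M_\omega\Pi_z\psi_\omega .
\]
The instruments preserve trace, so for every $H$,
\begin{equation}\label{eq:norm}
\sum_\omega\|u_\omega\|^2=1,\qquad\sum_{\omega,z}\|w_{\omega,z}\|^2=1 .
\end{equation}
Block $\omega$ of $\Phi([\Pi_z,\rho])$ is $\ket{w_{\omega,z}}\!\bra{u_\omega}-\ket{u_\omega}\!\bra{w_{\omega,z}}$. Therefore
\[
\|R\|_1=2\operatorname{Re}\,\E\sum_{\omega,z}\braket{u_\omega|[O_\omega,\Pi_z]|w_{\omega,z}} .
\]

\noindent\emph{Step 3: confinement.}
Condition on $F$. The eigenbasis is then $\{F\ket{e_a}\}$, and $u_\omega$ and $w_{\omega,z}$ are $j$-query vectors. By Lemma~\ref{lem:visited}, the average over $\xi$ of each inner product equals that of
\[
\sum_B\braket{u_\omega^B|Q_B[O_\omega,\Pi_z]Q_B|w_{\omega,z}^B}.
\]
Fix $\omega$ and $B$, and define
\[
p_z=\|\Pi_zQ_B\|_\infty^2=\sum_{a\in B}|\braket{z|e_a}|^2,\qquad r_z=\|\Pi_zO_\omega Q_B\|_\infty^2 .
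\]
Then $\|Q_B[O_\omega,\Pi_z]Q_B\|_\infty\le2\sqrt{p_zr_z}$. The triangle inequality gives $\|p\|_2\le j\sqrt\lambda$. Moreover, $r_z\le1$ and
\[
\sum_zr_z\le\sum_z\Tr(Q_BO_\omega\Pi_zO_\omega Q_B)\le\Tr Q_B\le jK .
\]
This is the only place where the size of the memory enters. It follows that $\|r\|_2\le\sqrt{jK}$ and $\sum_zp_zr_z\le j^{3/2}\sqrt{\lambda K}$. By Cauchy--Schwarz,
\[
\sum_z\big|\braket{u_\omega^B|[O_\omega,\Pi_z]|w_{\omega,z}^B}\big|
\le2j^{3/4}(\lambda K)^{1/4}\,\|u_\omega^B\|\Big(\sum_z\|w_{\omega,z}^B\|^2\Big)^{1/2}.
\]
Sum over $\omega$ and $B$, average, and apply Cauchy--Schwarz again. By Lemma~\ref{lem:visited} and Eq.~\eqref{eq:norm}, both $\sum_{\omega,B}\E\|u_\omega^B\|^2$ and $\sum_{\omega,B,z}\E\|w_{\omega,z}^B\|^2$ equal one. This proves the bound on $\|R\|_1$. \qed

\subsection{Proof of Lemma~\ref{lem:trunc}}\label{app:trunc}

Let $r=\lfloor\kappa T/(2e)\rfloor\ge1$. Let $\nu$ have density proportional to $(\sin u/u)^{2r}$, where $u=\xi T/(2r)$. Its characteristic function is proportional to the $2r$-fold convolution of the indicator of $[-T/(2r),T/(2r)]$. This convolution vanishes for $|t|\ge T$, so $\nu$ is $T$-limited.

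For $|u|\le r^{-1/2}$ we have $(\sin u/u)^{2r}\ge(1-u^2/6)^{2r}\ge2/3$. The integral over all $u$ is thus at least $4/(3\sqrt r)$. Since $|\xi|>\kappa$ implies $|u|>e$,
\[
\delta:=\nu(|\xi|>\kappa)\le\frac{3\sqrt r}{4}\cdot\frac{2e^{1-2r}}{2r-1}\le\frac32e^{1-2r}\le31e^{-\kappa T/e}.
\]

Draw the energies from the conditioned law. Then mark each index independently with probability $\delta$, and redraw the marked energies from the tail of $\nu$. The new energies are independent with law $\nu$. The two Hamiltonians agree outside the span of the marked eigenvectors. Let $\Pi$ project onto that span.

Purify the learner, and let $\psi_j$ be its state before query $j$ in the run with the conditioned energies. This state is independent of the marks, so $\E\|\Pi\psi_j\|^2=\delta$. The hybrid argument~\cite{BBBV} bounds the distance between the two final vectors by $\sum_j2\|\Pi\psi_j\|$. The mean of this bound is at most $2N\sqrt\delta\le12Ne^{-\kappa T/6}$, and it dominates the total variation distance. \qed

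\subsection{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

\noindent\emph{Sparsity.}
For fixed $a$, the function $\mathbf 1[Az=a]\cdot\phi(M_a\bar z)$ depends on only $2s$ parities of $z$, for any $\phi$. It therefore has at most $4^s$ nonzero Fourier coefficients. Summing over $a$, every function of $\pi(z)$ has at most $8^s$. Up to a change of basis by one-qubit Clifford gates, each of the five factors of $E$ is diagonal with entries given by such a function. Hence $E$ is $8^{5s}$-sparse.

\medskip\noindent\emph{A small table.}
Each query to Eq.~\eqref{eq:H} is a product of five diagonal unitaries, in known bases. Each can be applied by computing and uncomputing $\vartheta_z$. The learner is thus a quantum algorithm making $q=10N$ queries to $z\mapsto\vartheta_z$.

We use Zhandry's theorem on small-range distributions~\cite{Zha12}. Let $g$ be a table of $r$ independent samples from a law on a finite set, and let $\pi_0$ be a uniformly random function into $\{1,\dots,r\}$. The theorem states that $q$ quantum queries distinguish $g\circ\pi_0$ from a function with independent values of that law with advantage $\cO(q^3/r)$.

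The theorem extends to $\mathcal P$ by rounding, since the learner's output probabilities are continuous in the data. With $r=2^s$, the cost is $\cO(N^32^{-s})$. This is $\cO(N^22^{-s/2})$ whenever the latter bound is nontrivial.

\medskip\noindent\emph{Two-level hashing.}
For fixed $g$, the learner makes $q$ queries to $\pi_0$. It remains to show that replacing $\pi_0$ by the function $\pi$ of Eq.~\eqref{eq:hash} changes any acceptance probability by at most $5q^22^{-s/2}$.

Use phase queries $\ket{z,y}\mapsto(-1)^{y\cdot\pi_0(z)}\ket{z,y}$. Purify $\pi_0$ and take the Fourier transform of its register. That register then holds a function $\beta:\F_2^n\to\F_2^s$, initially zero, and a query $V_0$ adds $y$ to $\beta(z)$. For fixed $A$, treat the matrices $M_a$ in the same way. Their register holds matrices $(\Theta_a)_a$, initially zero, and a query $V$ adds $y\bar z^{\mathsf T}$ to $\Theta_{Az}$.

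Call $\beta$ \emph{good} if $A$ is injective on its support. Define $J\ket\beta=0$ if $\beta$ is not good, and otherwise
\[
J\ket\beta=\ket{\Theta},\qquad\Theta_a=\sum_{z:\,Az=a}\beta(z)\bar z^{\mathsf T}.
\]
For $y\ne0$, the matrix $y\bar z^{\mathsf T}$ determines both $y$ and $z$, because the last entry of $\bar z$ is one. Hence $J$ is an isometry on the span of the good states. It commutes with the algorithm's gates.

Let $\Pi$ project onto the basis states for which $A$ is injective on $\operatorname{supp}\beta\cup\{z\}$. On such a state, $\beta$ is good both before and after the query, so $VJ\Pi=JV_0\Pi$. Thus $\|(VJ-JV_0)\psi\|\le2\|(I-\Pi)\psi\|$ for every $\psi$.

The states of the run with $\pi_0$ do not depend on $A$. Before any query, the set $\operatorname{supp}\beta\cup\{z\}$ has at most $q$ points, and each pair collides under $A$ with probability $2^{-s}$. So $\E_A\|(I-\Pi)\psi\|\le\zeta:=q2^{-s/2}/\sqrt2$ at each query. The same bound holds for the part of the final state $\psi_{\rm fin}$ that is not good.

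Telescoping shows that the final state of the run with $\pi$ is within expected distance $2q\zeta$ of $J\psi_{\rm fin}$. The square roots of the two acceptance probabilities therefore differ by at most $(2q+1)\zeta$ on average. The probabilities differ by at most twice this, which is at most $5q^22^{-s/2}$. \qed

\section{Proofs for the algorithms}

\subsection{Proof of Lemma~\ref{lem:extract}}\label{app:extract}

Let $p_W(x)=|w_x|^2$. Fourier inversion gives $p_W(x)=\varsigma(x)\,\E_yf_W(y)(-1)^{\langle x,y\rangle}$ for uniform $y$. For $x\ne0$, the coefficients of $I$ and $P_x$ in $WG_x$ are $(w_0+iw_x)/\sqrt2$ and $(w_x+iw_0)/\sqrt2$. Hence
\[
\gamma_x(W)=\tfrac12\big(p_{WG_x}(0)-p_{WG_x}(x)\big).
\]
Hoeffding's inequality gives the claim for one entry.

Since $|\gamma_x|\le|w_x|$, it remains to list all $x$ with $p_W(x)\ge\theta^2$. We follow Ref.~\cite{KM}. Let $L_\ell$ be the space of labels $v$ for which $\langle x,v\rangle$ depends only on the first $\ell$ bits of $x$. For any label $u$,
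\[
\sum_{x:\ x_1\dots x_\ell=u_1\dots u_\ell}p_W(x)^2=\E_{y}\,\E_{v\in L_\ell}\,f_W(y)f_W(y+v)(-1)^{\langle u,v\rangle}.
\]
Since $|f_W|\le1$, products of two independent calls estimate this weight to within $\theta^4/4$. Extend prefixes one bit at a time, keeping those with estimated weight at least $\theta^4/2$. The weights at each level sum to at most one, so at most $4\theta^{-4}$ prefixes survive. Every $x$ with $p_W(x)\ge\theta^2$ survives to the end. Estimate $\gamma_x$ for the survivors and output zero elsewhere. A union bound over the $\cO(n\theta^{-4})$ estimates finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:tests}}\label{app:tests}

Write $G=G_x$ and $W=e^{-iH\tau}G$.

\medskip\noindent\emph{(i) Extrapolation.}
The direct test for $U(t)G$ has mean $f(t)=\Tr(P_yU(t)GP_yG^\dagger U(t)^\dagger)/d$. Expanding in the eigenbasis of $H$ gives $f(t)=\sum_\omega a_\omega e^{-i\omega t}$ with $|\omega|\le2$. By Cauchy--Schwarz, $\sum_\omega|a_\omega|\le1$.

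Put $\zeta=e^{-i\omega/16}$ and $s=16(T-\tau)$. Then $|1-\zeta|\le1/8$, and the binomial series gives
\[
e^{-i\omega\tau}=e^{-i\omega T}\sum_{l\ge0}b_l(1-\zeta)^l,\qquad b_l=\binom{s+l-1}{l}\ge0,\qquad\sum_lb_l2^{-l}=2^s .
\]
Truncating at $l=L$ causes an error of at most $2^s4^{-L}$. Expanding the remaining powers of $1-\zeta$ gives real numbers $c_l$, independent of $\omega$, such that
\[
\Big|f(\tau)-\sum_{l=0}^Lc_lf(T+l/16)\Big|\le2^s4^{-L},\qquad\Gamma:=\sum_l|c_l|\le2^s4^L .
\]
Take the least $L$ with $2^s4^{-L}\le\beta$. Then $\Gamma\le4^{s+1}/\beta$ and $L=\cO(T+\log(1/\beta))$. Sample $l$ with probability $|c_l|/\Gamma$, run the direct test at time $T+l/16$, and multiply the outcome by $\Gamma\operatorname{sign}c_l$.

\medskip\noindent\emph{(ii) Swap test.}
Define $\varsigma$ by $P_x^{\mathsf T}=\varsigma(x)P_x$. Transposing $P_xP_y$ shows that $\varsigma(x+y)=\varsigma(x)\varsigma(y)(-1)^{\langle x,y\rangle}$.

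First let $k=n$. Prepare $n$ Bell pairs $\ket\Omega$ across two registers. Apply $U(T+\tau)GP_y$ to the first register and $U(T)$ to the second, exchanging $\sS$ and $\sA$ between the queries. Then measure the swap operator by pairwise Bell measurements. The swap commutes with $U(T)\otimes U(T)$, so its mean equals its expectation in $(WP_y\otimes I)\ket\Omega$. The orthonormal vectors $(P_x\otimes I)\ket\Omega$ are eigenvectors of the swap with eigenvalues $\varsigma(x)$. The mean is therefore $\sum_x|w_x|^2\varsigma(x+y)=\varsigma(y)f_W(y)$, and we multiply the outcome by $\varsigma(y)$.

For $k<n$, simulate the last $n-k$ pairs by sampling. The Bell projector of one pair is $\frac14\sum_P\pm P\otimes P$, where $P$ ranges over $I,X,Y,Z$. This is $4$ times an average of signed product states. The swap of one pair is $2$ times the average of $P\otimes P$. Sample both averages for each of these pairs, and multiply the outcome by the sampled signs and by $8^{n-k}$. By linearity, the mean is unchanged.

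The last $n-k$ qubits of the first register can now be measured right after the first query. Those of the second register can be prepared right before the second query. Only $k$ qubits need to be stored. \qed

\subsection{Proof of Proposition~\ref{prop:net}}\label{app:net}

Let $\zeta=\varepsilon/200$ and $\tau=1/16$. Let $\mathcal N$ be the set of traceless $m$-sparse Hamiltonians of norm at most $2$ whose coefficients are integer multiples of $\zeta/(2mT)$. Then $\log|\mathcal N|=\cO(m(n+\log(mT/\varepsilon)))$. For $t\in\{T,T+\tau\}$ and $H'\in\mathcal N$, put $\mathcal F_t(H')=|\Tr(e^{iH't}e^{-iHt})/d|^2$.

Prepare a uniformly random stabilizer state $\psi$, apply $U(t)$, and measure in a random Clifford basis. One such measurement of a state gives, for every pure state simultaneously, an unbiased estimator of their overlap with variance at most $3$~\cite{HKP}. Apply this to the states $e^{-iH't}\psi$. Stabilizer states form a $2$-design, so the estimator has mean $(d\mathcal F_t(H')+1)/(d+1)$ and variance at most $4$. By the median of means, $\cO(\zeta^{-4}\log|\mathcal N|)$ queries determine all the $\mathcal F_t(H')$ to within $\zeta^2$, with probability $9/10$.

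Rounding $H$ gives a member of $\mathcal N$ with $\mathcal F_t\ge1-\zeta^2$ at both times. Output any $H'$ whose two estimates are at least $1-2\zeta^2$. Then $\mathcal F_t(H')\ge1-3\zeta^2$. Up to a phase, $e^{-iH't}$ and $e^{-iHt}$ are thus within Frobenius distance $\sqrt6\,\zeta$ at both times. It follows that $Y=e^{iH'\tau}e^{-iH\tau}$ is within $5\zeta$ of a multiple of $I$.

With $\Delta=H-H'$, we have $Y-I=-i\int_0^\tau e^{iH's}\Delta e^{-iHs}\,ds$. The integrand is within $3s\|\Delta\|_F$ of $\Delta$. The traceless part of $Y$ therefore has norm at least $(\tau-3\tau^2/2)\|\Delta\|_F\ge\|\Delta\|_F/32$. Hence $\|\Delta\|_F\le160\zeta<\varepsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:refine}}\label{app:refine}

Let $\Delta=H-H_0$, $\tau=1/16$ and $p=\lfloor\eta_*/\eta\rfloor$. Since $\Delta$ is $2m$-sparse, $\|\Delta\|_\infty\le\bar\eta:=\sqrt{2m}\,\eta$. In particular $\|H_0\|_\infty\le2$, and $pT^2\bar\eta\le2^{-11}$.

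Put $\Delta(s)=e^{iH_0s}\Delta e^{-iH_0s}$. The unitary $R_u$ of Eq.~\eqref{eq:echo} is the time-ordered exponential of $-i\Delta(s)$ over $s\in[-u,T]$. Thus $R_u^p$ is a time-ordered exponential of length $\ell\le2pT$. With $A_u=\int_{-u}^T\Delta(s)\,ds$, iterating its integral equation once and twice gives
\[
\|R_u^p-I\|_F\le\ell\eta,\qquad\|R_u^p-I+ipA_u\|_F\le\tfrac12\ell^2\bar\eta\eta .
\]
Identify traceless operators with their coefficient vectors. Equation~\eqref{eq:lin} gives $\|\gamma(R_u^p)-pA_u\|_2\le4p^2T^2\bar\eta\eta$.

Next, $\|\Delta(s)-\Delta\|_F\le4|s|\eta$, so $\|A_\tau-A_0-\tau\Delta\|_F\le2\tau^2\eta$. The vector $v=(\gamma(R_\tau^p)-\gamma(R_0^p))/(p\tau)$ therefore satisfies
\[
\|v-\Delta\|_2\le2\tau\eta+\frac{8pT^2\bar\eta\eta}{\tau}\le\frac\eta8+\frac\eta{16}.
\]

Apply Lemma~\ref{lem:extract} to $R_0^p$ and $R_\tau^p$ with direct tests and $\theta=\eta_*/(1024\sqrt{2m})$. Because $p\ge\eta_*/(2\eta)$, the resulting estimate $\widehat v$ satisfies
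\[
\|\widehat v-v\|_{\ell_\infty}\le\frac{2\theta}{p\tau}\le\frac{\eta}{16\sqrt{2m}}.
\]
On any set of at most $2m$ labels, $H_0+\widehat v$ is then within $\eta/4$ of $H$ in $\ell_2$ norm. Let $H_1$ keep the $m$ largest entries of $H_0+\widehat v$. Equation~\eqref{eq:top} gives $\|H-H_1\|_F\le\eta/2$.

There are $\poly(n,m,T)\log(1/\delta)$ tests, each using $p\le1/\eta$ queries of duration at most $2T$. The known gates $e^{iH_0t}$ are implemented on $\sS$ alone by a product formula, each to error $\theta^4/(400p)$. A test contains at most $2p$ of them, so its bias is at most $\theta^4/100$. This takes $\poly(n,m,T,p)$ gates per test and no further queries. \qed

\end{document}
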